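# Shortest longest decomposition of a flow with cycles: one feedback arc rules out a pseudo-polynomial algorithm unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral flow of fixed value k is to be split into k source-to-sink walks so that the longest is as short as possible. For acyclic graphs, Hendel and Kubiak gave a pseudo-polynomial algorithm and a fully polynomial time approximation scheme (FPTAS), and asked about graphs with cycles. We show that neither result extends unless P = NP. For every k ≥ 2, the problem is NP-hard with unit costs, even if deleting a single arc makes the graph acyclic. If this arc carries a flow φ, the problem can be solved in time k^φ times a pseudo-polynomial factor, and the base k is optimal under the Strong Exponential Time Hypothesis. An approximation scheme does survive. When k and the size of a feedback node set are bounded, a (1+ε)-approximation can be found in time polynomial in the total flow, with an exponent independent of ε.

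## 1 Definition and some notations

Let G = (N, A) be a directed graph, possibly with parallel arcs and loops, with costs λ : A → Z≥0. No arc enters the source s, no arc leaves the sink t, and every node is reachable from s. Let f : A → Z>0 be an s-t flow of value k. A *decomposition* is a family of k walks from s to t that together traverse each arc e exactly f(e) times. Let Λ be the largest cost of these walks and Λ\* its minimum over all decompositions. We call the problem of attaining Λ\* SLW_k, for shortest longest walk. On acyclic graphs it is the problem SLP of Hendel and Kubiak [9] with flow value k.

We write m = Σ f(e) for the total flow and W = Σ f(e)λ(e) for the total cost, so that Λ\* ≥ W/k. Replacing each arc e by f(e) copies gives an equivalent instance with m arcs of unit flow. A *feedback node set* meets every directed cycle, and τ is the least size of such a set. A *feedback arc* is a single arc lying on every directed cycle, and φ denotes its flow.

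By Euler's theorem, a multiset of arcs forms an s-t walk if and only if it is a flow of value one and is connected. Connectivity is the new constraint that cycles bring. For example, let two units follow s → a → t at no cost, and attach to a a loop of cost 2 and flow 3. Then Λ\* = 4. If one of the two units follows a direct arc s → t instead, it cannot reach the loop, and Λ\* = 6.

Earlier work on this objective concerns acyclic graphs. Hendel and Kubiak [9] prove that the problem is strongly NP-hard when k is part of the input. For fixed k they prove weak NP-hardness and give a dynamic programme and an FPTAS. They close by asking whether these results extend to graphs with cycles. Pieńkosz and Kołtyś [13] also prove strong NP-hardness and study two approximation algorithms.

Several related problems have been studied with cycles. Dias et al. [5] minimize the number of walks in a decomposition. The min-max postman problem of Frederickson et al. [7] allows extra traversals. Li et al. [11] prove strong NP-hardness for two disjoint paths with a min-max objective, where arcs may be left unused. Cavallaro et al. [3] show that arc-disjoint paths in Eulerian digraphs are fixed-parameter tractable, without costs. We know of no earlier strong NP-hardness result or approximation scheme for SLW_k with cycles and fixed k.

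In section 2 we prove the lower bounds for one feedback arc. In section 3 we give a matching exact algorithm for that case, and an approximation scheme for bounded k and τ. Whether a scheme exists when τ is unbounded is left open.

## 2 NP-hardness

The Strong Exponential Time Hypothesis (SETH) asserts that there is no β < 2 such that, for every d, d-SAT on ν variables can be solved in time O(β^ν).

**Theorem 1.** *Fix k ≥ 2 and consider the instances of SLW_k that have a feedback arc.*

1. *The problem is NP-hard in the strong sense.*
2. *Under SETH, for no δ ∈ (0, k−1) can it be solved in time (k−δ)^φ (m+W)^{O(1)}.*

The reduction lets one walk carry out a reversible computation. This walk reaches the feedback arc only if the computation accepts, and the costs can be balanced only if it does.

The gate that we simulate is the controlled exchange of Fredkin and Toffoli [8]. The computation comes from the theorem below, which has been used before in connection with SETH, for instance by Lampis [10].

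**Barrington's theorem [1].** *From a Boolean formula of depth d with fan-in two, one can compute, in time polynomial in 4^d, a sequence of at most 4^d instructions. Each instruction reads one input bit and accordingly selects one of two permutations of {1, …, 5}. The product of the selected permutations is a 5-cycle if the formula is true and the identity otherwise.*

### 2.1 Lanes, relays and tests

We regard the k walks as colours 1, …, k. All arcs in this subsection have flow one. Each is either *free* or *reserved* for a colour. A colouring is *valid* if every reserved arc has its colour and, at each gadget node, every colour enters as often as it leaves.

The graph is built in topological order. At each stage some arcs still lack a head, and each of them bears a name, its *lane*. A lane *enters* a node when that node becomes the head of its current arc. It *continues from* a node when a new arc leaving that node takes over the name. There are four kinds of lanes:

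- data lanes x_1, …, x_ν, which start with free arcs;
- program lanes u_1, …, u_5, whose arcs are reserved for colour 1;
- service lanes z_1, …, z_k, where the arcs of z_c are reserved for c;
- auxiliary lanes y_1, …, y_k, where y_c starts with an arc reserved for c.

To **mix** two lanes, we let both enter a new node and continue from it.

A **relay** involves a lane x and, for each colour c of a nonempty set P, a lane w_c reserved for c. It has two nodes ℓ and ℓ′, joined by |P|−1 free arcs ℓ → ℓ′. The lanes w_c enter ℓ and continue from ℓ′ on arcs reserved as before. The lane x enters ℓ′ and continues from ℓ on a free arc.

Suppose that x arrives with colour c. Validity at ℓ′ requires that c ∈ P and that the parallel arcs carry the colours of P∖{c}. Validity at ℓ then gives colour c to the continuation of x. Thus all lanes keep their colours, and the colours entering either node are distinct. Following arcs of equal colour through the relay exchanges x and w_c and leaves the other lanes in place.

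The **test** (i, c, j, j′), where c ≥ 2 and j ≠ j′, consists of six steps.

1. Mix y_1 and y_c. Both continue on free arcs.
2. Mix x_i and y_1. The lane x_i continues on a free arc, and y_1 on an arc reserved for c.
3. Relay x_i with the lanes z_d, d ≠ c.
4. Mix x_i and y_1. Both continue on free arcs.
5. Relay y_1 three times: with {u_j, z_c}, then with {u_j′, z_c}, then with {u_j, z_c}.
6. Mix y_1 and y_c. They continue on arcs reserved for 1 and c respectively.

**Lemma 1.** *Whatever the colour of x_i, a test has a valid colouring. In every valid colouring, the lanes leave with the colours they had on entry, and the colours entering any one node are distinct. Following colour 1 from the program lanes exchanges u_j and u_j′ if x_i has colour c, and leaves all program lanes in place otherwise.*

*Proof.* Let α be the colour of x_i on entry, and let β ∈ {1, c} be that of y_1 after step 1. Step 2 requires one of α, β to equal c, and step 3 requires the other to differ from c. Hence β = 1 if α = c, and β = c otherwise.

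The lane y_c is untouched between steps 1 and 6, and relays preserve colours. Step 6 therefore forces y_1 to have colour β after step 4, so x_i recovers colour α. These choices are valid at every node. The colours entering a mixing node are {1, c} or {α, β}, and so are distinct.

Only step 5 involves the program lanes. If β = c, they stay in place. If β = 1, the three relays perform (y_1 u_j)(y_1 u_j′)(y_1 u_j) = (u_j u_j′). ∎

### 2.2 The reduction

*Proof of Theorem 1.* We start from the following problem.

INSTANCE: variables x_1, …, x_ν with values in {1, …, k}, and a formula Ψ of fan-in two and logarithmic depth whose atoms have the form "x_i = c", with c ≥ 2.

QUESTION: can Ψ be satisfied?

It is NP-hard: in a 3-SAT instance, replace the i-th variable by the atom "x_i = 2" and bracket the clauses in a balanced way.

Apply Barrington's theorem to Ψ. Each instruction can be written as an unconditional permutation, followed by at most four transpositions that are applied only if its atom is true. We realize the unconditional permutation by renaming the program lanes, and each transposition by a test. Data lanes that are never tested are omitted.

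The lane u_1 starts at a node s′, and all other lanes start at a node q. After the last instruction, the lane then named u_1 enters t, and all other lanes enter a node p. We add:

- an arc e_1 from s to s′, and arcs e_2, …, e_k from s to q, each of flow one;
- k−1 arcs from p to t, each of flow one;
- an arc p → q whose flow φ is the number of lanes starting at q, minus k−1.

This is a flow of value k. The arc p → q is a feedback arc, and

φ ≤ (ν + 4 + 2k) − (k−1) = ν + k + 5.

Let R_c be the number of arcs reserved for c. Put M = 1 + Σ R_c and K = M^k. An arc reserved for c costs M^{c−1}, the arc e_c costs K − R_c M^{c−1}, and all other arcs cost 0. Then W = kK. Since k is fixed, the graph and all these numbers are polynomially bounded. We claim that Λ\* ≤ K if and only if Ψ is satisfiable.

Suppose that Ψ is satisfiable. Colour the data lanes by a satisfying assignment and extend the colouring by Lemma 1. Give e_c the colour c, and give the arcs p → t the colours 2, …, k. If L_c ≥ 1 lanes of colour c start at q, then L_c such lanes enter p. Assign L_1 units of p → q to colour 1, and L_c − 1 units to each colour c ≥ 2. Each colour is now a flow of value one and cost K.

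Every cycle contains p and q, so a colour is connected as soon as it leads from s to one of these nodes. For c ≥ 2, the arc e_c does so. Colour 1 leads from s along the program lanes, whose overall permutation is a 5-cycle. It thus ends on a lane other than u_1 and enters p. Each colour is therefore a walk, and Λ\* ≤ K.

Conversely, suppose that Λ\* ≤ K. Since W = kK, every walk of an optimal decomposition costs exactly K. Give colour c to the walk that starts with e_c. If it contains n_d arcs reserved for d, then Σ n_d M^{d−1} = R_c M^{c−1}, with all n_d < M. By uniqueness of expansions in base M, this walk contains all the arcs reserved for c. The colouring is thus valid, and the data lanes define an assignment.

By Lemma 1, walk 1 has only one way through each gadget node. If the assignment falsified Ψ, the overall permutation would be the identity, and this walk would reach t without visiting q. It would then miss the reserved arcs of colour 1 that leave q. Hence Ψ is satisfied. This proves the first statement.

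For the second statement we group variables, as in Lokshtanov et al. [12] (see also [2]). Choose a constant g such that b = ⌊g log₂ k⌋ satisfies (k−δ)^g < 2^b. This is possible because 2^b > k^g/2. Fix a surjection from {1, …, k}^g onto {0, 1}^b.

Given a d-SAT instance with ν₀ variables, encode each group of at most b variables by g variables with k values. Each Boolean variable becomes a formula of constant size in the atoms. We obtain an equivalent instance Ψ with φ ≤ gν₀/b + O(1). The supposed algorithm would solve d-SAT in time ((k−δ)^{g/b})^{ν₀} times a polynomial. The base is less than 2 and independent of d, which contradicts SETH. ∎

**Corollary 1.** *Both statements of Theorem 1 hold with unit costs. For every k ≥ 2, SLW_k is also NP-hard with unit costs, unit flows and τ = 1. In both settings there is no pseudo-polynomial algorithm and no FPTAS unless P = NP.*

*Proof.* Every path from q to p in the construction contains a reserved arc. This is immediate unless the path starts on a data lane, in which case it takes a reserved arc in step 2 or 3 of that lane's first test. So every cycle has cost at least 1.

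With n = |N|, the lengths nλ − 1 therefore have no negative cycle. Let π be the distances from s for these lengths, and give each arc i → j the new cost

nλ(i → j) + π(i) − π(j) ≥ 1.

The new costs are polynomially bounded integers. An s-t walk of old cost C has new cost nC + π(s) − π(t), so the optimal decompositions are unchanged.

Subdivide every arc into arcs of unit cost. Any arc of the subdivided p → q is a feedback arc of flow φ. To obtain unit flows, replace p → q by φ parallel copies before subdividing; the node q still meets every cycle. Finally, an FPTAS run with ε = 1/(W+1) would find Λ\* in polynomial time. ∎

## 3 Flow bounded by a constant

Throughout this section, arcs are replaced by copies of unit flow.

### 3.1 A dynamic programming algorithm for one feedback arc

Let p → q be a feedback arc. A flow of value one that is contained in f is connected exactly when it avoids this arc or contains a path from s to p. We add this condition to the topological scan of [9].

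Guess the number φ_c of copies of p → q that receive each colour c. Cut each copy into an arc from a new source to q, which keeps the cost, and an arc from p to a new sink. The resulting graph is acyclic. Order it topologically, with the sources first and the sinks last. Every cut between the sources and the sinks in this order is crossed by φ+k arcs.

A state records the colours of the crossing arcs, the current cost of each colour, and a marker for each colour c with φ_c > 0. Initially, the arcs leaving s have distinct colours, and those leaving the new source are coloured as guessed.

The marker of colour c starts on the arc of that colour leaving s. When the head of its arc is scanned, the marker is removed if that node is p. Otherwise it moves to any outgoing arc of colour c.

A node is scanned one arc at a time. The colours of its incoming arcs are moved into k counters, from which its outgoing arcs then draw their colours. There are at most k^{φ+k}(m+W)^{O(k)} states, each with polynomially many successors.

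A final state is accepted if no marker remains and φ_c arcs of each colour c enter the new sink. The accepted runs describe exactly the decompositions of f. We have proved:

**Theorem 2.** *For fixed k, an instance of SLW_k with a feedback arc of flow φ can be solved in time k^φ (m+W)^{O(k)}.*

### 3.2 Short walks through a feedback node

We turn to approximation. Let U be a feedback node set of size at most τ, where τ ≥ 1 and s, t ∉ U. We call its nodes *hubs*. The obstacle to dynamic programming is the large flow through the hubs. We shall reduce this flow to a constant, one hub at a time, while changing Λ\* only slightly. We may assume that W > 0.

Fix a hub a and an integer r ≥ 1. Fewer than r arcs cost more than W/r. Subdivide each of them once, leaving its cost on the first half. For a node set Y that avoids s and t, let d(Y) be the number of arcs entering Y. It equals the number of arcs leaving Y.

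**Lemma 2.** *There is a computable function C(k, τ, r) with the following property. In time C(k, τ, r)(m + log W)^{O(1)}, one can find a set Y with a ∈ Y, s, t ∉ Y and d(Y) ≤ C(k, τ, r), and a partition of the arcs inside Y into:*

- *for each arc entering Y, a walk from its head to a;*
- *for each arc leaving Y, a walk from a to its tail;*
- *at most τr closed walks through a.*

*Each of these walks, which may be empty, costs at most 13τW/r.*

*Proof.* The idea is to grow walks in topological order and to send a walk to a hub as soon as it becomes expensive. If this cannot be done cheaply, we find a set with a small boundary, remove it from Y and start again.

We work in rounds. Initially Y contains all nodes except s, t and the subdividing nodes. Thus d(Y) ≤ k + r, and every arc inside Y costs at most W/r.

**Start of a round.** By a minimum cut computation, replace Y by a subset that contains a and minimizes d. Let H be the graph induced by Y, and put

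h = d(Y), J = h + (τ+1)r, Z = h + τJ + r.

For S ⊆ Y∖{a}, let out(S) count the arcs of H that leave S, and let ent(S) count the arcs that enter S from outside Y. We have

d(Y∖S) = h − ent(S) + out(S), and hence out(S) ≥ ent(S). (1)

The arcs of H are red or blue, and all start blue. Colours change only in the following operation, which is used at most Z times in a round.

**Searches.** A search is specified by a set D ⊆ Y∖{a} and a node v ∈ D. The set D will always be such that every arc of H leaving D ends at a hub.

The residual graph consists of the arcs of H with tail in D. A blue arc keeps its direction and has length λ. A red arc is reversed and has length 0. Let dist(u) be the residual distance from u to Y∖D, possibly infinite.

A residual arc leaves the set {u ∈ D : dist(u) > ρ} only for ρ in an interval no longer than the arc. The lengths sum to at most W. By averaging, there is ρ ∈ [0, W/(rZ)) such that at most rZ residual arcs leave

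S = {u ∈ D : dist(u) > ρ}.

We *record* this set S. If dist(v) = ∞, the search *fails*. Otherwise we flip the colours along a shortest simple path from v to Y∖D, stopped at its first node outside D. That node is a hub.

Searches have two properties.

(a) *The arcs made red by one search whose tails lie outside its recorded set cost at most W/(rZ) in total.* Indeed, from its first node outside S, the shortest path has length at most ρ.

(b) *Every recorded set satisfies out(S) ≤ (r+τ+1)Z.* At most rZ blue arcs leave S, so it remains to count the red ones.

At a node that is not a hub, the red out-degree exceeds the red in-degree by the number of successful searches started there. Each search raises the red out-degree of a hub by at most one. Since every cycle meets a hub, the red arcs split into at most (τ+1)Z walks with no hub as an internal node.

No residual arc of length 0 leaves S, so no red arc goes from D∖S to S. A red walk that leaves D ends there. Each of these walks therefore leaves S at most once, which proves (b).

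**Phase 1.** Take D = Y∖{a}. First run one search from the head of each arc entering Y, unless that head is a.

These searches succeed. Suppose that one fails, and let S_∞ be the set of nodes at infinite distance. All arcs of H leaving S_∞ are red, and no red arc enters it. Thus out(S_∞) equals the number of earlier searches started in S_∞. This is less than ent(S_∞), contrary to (1).

Next run J searches from each hub of Y other than a. If one fails, its recorded set contains that hub, and we go directly to the end of the round.

**Phase 2.** We split the arcs of H into walks called *pieces*. Start a piece on each arc of H whose tail is a hub, with the colour of that arc. Start an empty red piece at the head of each arc entering Y. A piece is finished when it reaches a hub.

Scan the remaining nodes v_1, v_2, … of Y in topological order. Searches made at v_i start from v_i and use D = {v_i, v_{i+1}, …}. They never recolour an arc that already belongs to a piece. When v_i is reached, the number of red pieces waiting there is its red in-degree plus ent({v_i}), which equals its red out-degree. We then proceed as follows.

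1. *Examine* each waiting blue piece that costs more than W/r and has not been examined before: run a search for it, and turn the piece red if the search succeeds. Each success also raises the red out-degree of v_i by one.
2. Extend the red pieces along the red outgoing arcs, one piece per arc.
3. Match the blue pieces with the other arcs leaving v_i in G, which is possible by flow conservation. A piece matched with an arc of H is extended along it. A piece matched with an arc leaving Y is finished, without including that arc.

For each arc that leaves Y from a hub, add an empty piece matched with it. Note that red pieces stay red and end at hubs. The examined pieces are arc-disjoint, so there are fewer than r of them. The round has therefore used at most Z searches.

Suppose that the search for a piece fails, and let S_∞ be the set of nodes at infinite distance at that moment. No residual arc leaves S_∞, and S_∞ contains no hub. By induction, no later search path visits S_∞, so the arcs of H leaving it stay red. The blue piece therefore remains inside S_∞, and hence inside a recorded set, until it is finished.

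**End of a round.** Let S\* be the union of the recorded sets. It does not contain a. We replace Y by Y∖S\* and start a new round if S\* contains a hub, or if the arcs of H with tail in S\* cost more than W/r in total. By (1) and (b),

d(Y∖S\*) ≤ h + (r+τ+1)Z².

Each restart removes from H a hub, or arcs of total cost more than W/r. There are thus at most τ + r rounds, and h and Z stay bounded by a computable function of k, τ and r.

In the last round, (a) shows that the red arcs cost at most W/r + Z·W/(rZ) = 2W/r in total. A blue piece costs at most 2W/r when it is examined, or when it is finished without being examined. After its examination, a piece uses only red arcs, or only arcs with tail in S\*. Every piece therefore costs at most 4W/r.

**Joining the pieces.** Let Q be the multigraph on the hubs of Y that has one arc for each piece started on an arc leaving a hub and finished at a hub. For a hub b, let e(b) count the pieces that come from arcs entering Y and end at b. Let x(b) count the pieces that start at b and are matched with arcs leaving Y. Flow conservation gives

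in_Q(b) + e(b) = out_Q(b) + x(b). (2)

Let B be a nonempty set of hubs of Y with a ∉ B. After phase 1, the sum over B of red out-degree minus red in-degree is at least J. Phase 2 lowers this sum by less than r. Each red arc with tail in B starts a red piece, and those pieces that end in B end on distinct red arcs. Hence the number of arcs of Q that leave B is at least

J − r = h + τr ≥ Σ_{b∈B} (e(b) + r).

By the max-flow min-cut theorem, Q contains arc-disjoint simple paths to a, with e(b) + r of them starting at each b ≠ a. Remove these paths. By (2), each b ≠ a now has an in-degree surplus of x(b) + r. The remaining arcs thus split into simple cycles and simple paths from a, with x(b) + r paths ending at b. (Obtaining return paths from conservation is classical for Eulerian digraphs; see Frank [6].)

Use e(b) paths to lead the entering pieces to a, and x(b) paths to lead from a to the leaving pieces. Each resulting walk has at most τ pieces.

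For each b ≠ a, pair the other paths into r closed walks through a and b, each of cost at most 8τW/r. For a itself, take r empty closed walks. Now treat the cycles of Q one at a time. Choose a hub on the cycle and insert the cycle into whichever of that hub's r closed walks has received the least cost so far. A cycle costs at most 4τW/r, so no closed walk receives more than W/r + 4τW/r. All walks therefore cost at most 13τW/r. ∎

### 3.3 An approximation scheme for bounded k and τ

Let 0 < θ ≤ 1/2 and r = ⌈13τ/θ²⌉, so that the walks of Lemma 2 cost at most θ²W. Build a graph G′ by contracting Y to a and deleting the arcs inside Y. Each arc entering or leaving Y has its cost increased by that of its walk. Each nonempty closed walk becomes a loop at a of the same cost.

The total cost is still W, and (U∖Y) ∪ {a} is a feedback node set. The in-degree of a is at most d(Y) + τr, and the degrees outside Y are unchanged.

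**Lemma 3.** *Every decomposition of G′ yields a decomposition of G with the same costs, and Λ\*(G′) ≤ Λ\*(G) + 3θW.*

*Proof.* For the first statement, expand each arc of G′ into the walk that it represents.

For the second, take an optimal decomposition of G and keep the walks that avoid Y. Delete from the other walks their arcs inside Y. Each of them falls into an initial part, a final part, and *excursions* that leave Y and return to it. In G′ these become an s-a walk, an a-t walk and closed walks through a. An initial or final part gains at most θ²W in cost, and an excursion gains at most 2θ²W.

Call an excursion *large* if it costs more than θW in G. There are fewer than 1/θ large excursions. Rebuild each walk that meets Y from its own initial part, large excursions and final part. Its cost in G′ is at most

Λ\*(G) + (2 + 2/θ)θ²W ≤ Λ\*(G) + 3θW.

The other excursions and the new loops are closed walks through a, each of cost at most (θ + 2θ²)W ≤ 2θW. Insert them one at a time into the currently cheapest rebuilt walk. The final total cost of the rebuilt walks equals the total cost of the walks they replace. Before each insertion, the cheapest of them therefore costs at most Λ\*(G), and the bound is preserved. ∎

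Given 0 < ε ≤ 1, put θ = ε/(3(τ+1)k). The scheme has three steps.

1. Find a feedback node set of size τ. This takes time 4^τ τ! m^{O(1)} by the algorithm of Chen et al. [4].
2. For each hub in turn, unless an earlier contraction has absorbed it, replace the current graph by G′.
3. Solve the resulting instance within an additive error of 3θW, and expand the solution.

After step 2, the sum Φ of k and the in-degrees of the hubs is bounded by a computable function of k, τ and ε. For step 3 we trim the state space, as in [9, 14]. We do so along a balanced tree, which keeps Φ out of the exponent.

Let m′ ≥ 2 bound the current number of arcs. Round all costs down to multiples of θW/m′. Any walk loses at most θW, and the total cost is at most m′/θ units.

Split each hub into a source and a sink, and let v_1, …, v_n be a topological order of the nodes that are neither sources nor sinks. For 0 ≤ i ≤ n, let C_i be the set of arcs that leave the set formed by the sources and v_1, …, v_i. Then |C_i| = Φ.

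A *routing* of the interval (i, j] matches incoming with outgoing arcs at each of v_{i+1}, …, v_j. Its *profile* consists of the induced bijection from C_i to C_j and, for each arc of C_i, the cost accumulated after that arc up to and including its image. A single node has at most Φ! profiles. The profiles of an interval are obtained by composing those of its two halves.

We compute the profiles of (0, n] along a balanced tree with at most L = ⌈log₂ m′⌉ + 1 levels. Divide the positive costs into geometric classes of ratio 1 + θ/L, with zero in a class of its own. For each interval, keep only one routing for each combination of a bijection and a Φ-tuple of classes.

By induction on the levels, every routing of (0, n] has a kept counterpart with the same bijection, whose costs are larger by a factor of at most (1 + θ/L)^L ≤ 1 + 2θ. At most Φ!·O(θ⁻² log² m′)^Φ routings are kept per interval. Since (ln m′)^j ≤ j!·m′, this number is at most m′ times a function of Φ and θ.

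For each kept routing of (0, n], add the costs of the arcs of C_0 and try the at most Φ! ways of matching arcs at the hubs. Discard the choices that leave a separate closed walk, and return the best remaining one. Trimming loses at most 2θW and rounding loses at most θW, as step 3 requires.

By Lemma 3, the decomposition returned satisfies

Λ ≤ Λ\* + 3(τ+1)θW = Λ\* + εW/k ≤ (1+ε)Λ\*.

**Theorem 3.** *Given a flow of value k on a graph with a feedback node set of size τ, and 0 < ε ≤ 1, a decomposition with Λ ≤ (1+ε)Λ\* can be computed in time C′(k, τ, ε)(m + log W)^{O(1)}. The function C′ is computable, and the exponent is an absolute constant.*

**Remark 1.** The parameter m is the number of arc traversals in any decomposition, so it is the length of the output when the walks are written out. By Corollary 1, C′ cannot be polynomial in 1/ε, even for k = 2 and τ = 1, unless P = NP.

## 4 Conclusion and perspectives

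| Fixed k ≥ 2 | NP-hard | Pseudo-polynomial | FPTAS | Scheme in time C(ε)(m + log W)^{O(1)} |
|---|---|---|---|---|
| Acyclic | Weak [9] | Yes [9] | Yes [9] | Yes [9] |
| One feedback arc | Strong | No | No | Yes |
| Fixed τ ≥ 1 | Strong | No | No | Yes |
| Any graph | Strong | No | No | ? |

*Table 1: Summary. The negative entries assume P ≠ NP.*

Table 1 shows how far the acyclic results extend. With one feedback arc of flow φ, an exact algorithm needs an additional factor k^φ, and under SETH the base k cannot be lowered.

Two questions remain. The function C′ given by our proof grows very fast, and we do not know its true dependence on ε. We also do not know whether SLW_k has an approximation scheme for fixed k on all graphs.

Such a scheme would decide the Eulerian arc-disjoint paths problem with k terminal pairs (s_i, t_i). Indeed, discard the components without terminals, give all arcs cost 0, and add arcs s → s_i of cost i and t_i → t of cost k+1−i. Then Λ\* = k+1 exactly when the paths exist. The polynomial algorithm for that problem [3] rests on a deep structure theory, which is a natural starting point for the general case.
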